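\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\BP}{BP}
\DeclareMathOperator{\OMP}{OMP}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\conv}{conv}

\title{Basis Pursuit and Orthogonal Matching Pursuit for\\
Subspace-preserving Recovery: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a signal lies in a subspace spanned by some of the atoms of a
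dictionary. Robinson, Vidal and You gave four conditions under which basis
pursuit or orthogonal matching pursuit represents the signal by those atoms
alone. Each condition compares a covering radius with an angular distance. We
give a self-contained proof of their theorem in about one page. The angular
hypothesis is used once, to show that the atom best correlated with a test
vector lies in the subspace. Basis pursuit is then settled by one least-squares
residual, and the universal guarantees for both algorithms by one choice of a
longest vector. The proof needs no inradius or circumradius, and it invokes
neither the duality theorem of linear programming nor the representation of a
convex body by its extreme points.
\end{abstract}

\section{Introduction}

Basis Pursuit (BP) \cite{CDS} and Orthogonal Matching Pursuit (OMP) \cite{PRK}
look for a sparse solution of a linear system $Ac=b$. Classical theory asks when
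they return one prescribed vector \cite{Fuchs,Tropp}. In subspace clustering and
classification \cite{EV,SC} the columns of $A$, called atoms, come from several
low-dimensional subspaces, and a signal usually has many equally sparse
representations. Any of them will do, provided that it uses only atoms from the
subspace of the signal. Robinson, Vidal and You \cite{RVY} gave a common set of
geometric conditions under which BP and OMP achieve this.

\subsection{Motivation}

The conditions in \cite{RVY} all consist of one inequality between two angles,
tested on different sets of vectors. Their proofs are less uniform. They treat
the two algorithms separately, and for BP they pass through the inradius of a
polytope and the circumradius of its polar, although neither quantity occurs in
the inequality. Our aim is a proof that works with the inequality directly.

\subsection{Problems studied}

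Let $\cA=\{a_1,\dots,a_N\}\subset\R^D$ consist of unit vectors. Let
$\cA_0\subset\cA$ span a subspace $\cS_0$, and suppose that the other atoms
$\cA_-:=\cA\setminus\cA_0$ lie outside $\cS_0$. We take both parts to be
nonempty, since otherwise there is nothing to prove. The corresponding matrices
are $A=[A_0\ A_-]$, and coefficient vectors are split as $c=(c_0,c_-)$.

\begin{definition}[subspace-preserving representation]
For $0\ne b\in\cS_0$, a solution of $Ac=b$ is \emph{subspace-preserving} if
$c_-=0$.
\end{definition}

\emph{Instance recovery} means that an algorithm returns only such solutions for
one given $b$. \emph{Universal recovery} means that it does so for every nonzero
$b\in\cS_0$.

\subsection{Paper contributions}

We prove the main theorem of \cite{RVY} with its hypotheses and conclusions
unchanged. The proof is simpler in three ways.

\begin{itemize}
\item \textbf{No comparison of radii.}
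The BP results in \cite{RVY} bound the Euclidean length of a dual point by means
of the identities $r_0=\cos\gamma_0=1/R_0$ between inradius, covering radius and
polar circumradius. One identity is imported from \cite{SC}, and the other is
proved in an appendix. We compare two correlations of the same vector, so its
length cancels and this step disappears.

\item \textbf{Instance recovery by least squares.}
The earlier proof applies linear programming duality in $\R^D$ and then relates
the dual solutions to their projections on $\cS_0$. We stay in $\cS_0$ and check
that one constrained least-squares residual is zero.

\item \textbf{One universal argument for both algorithms.}
In \cite{RVY}, universal recovery by BP uses the faces of the polar polytope.
Universal recovery by OMP uses a Minkowski functional and the theorem that a
convex body is the convex hull of its extreme points. We replace both arguments
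by the choice of a single extreme point, which does not depend on $b$ or on the
algorithm.
\end{itemize}

Parts of the theorem are older than \cite{RVY}. Soltanolkotabi and Cand\`es
\cite{SC} treated instance recovery by BP, using duality and $r_0R_0=1$. You,
Robinson and Vidal \cite{YRV} treated instance recovery by OMP. You and Vidal
\cite{YV1,YV2} treated universal recovery, using duality,
$R_0=1/\cos\gamma_0$ and the convex hull theorem. Later, Kaba et
al.\ \cite{Kaba} characterized subspace-preserving recovery by a nullspace
property.

The devices that we use are known, and the contribution is the shorter route
through them. The comparison of correlations is Tropp's greedy selection
criterion \cite{Tropp}. It is derived from the angular hypothesis for OMP in
\cite[Theorem 3.8]{RVY}, and \cite[Section 3.3]{RVY} notes that the dual
condition for BP has the same form. Our Theorems~\ref{thm:bp}, \ref{thm:omp}
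and~\ref{thm:univ} correspond to Theorems 3.4, 3.7 and 4.14 there. We keep the
certificate inequality of Fuchs \cite{Fuchs} and the OMP induction of
\cite{Tropp,YRV}. Lemma~\ref{lem:ls} specializes the classical nearest-point
proof of convex separation; see \cite{Gilbert,Kalantari} for algorithmic
versions. Choosing a longest maximizer is a standard way to prove Bauer's maximum
principle \cite{Bauer} in finite dimensions.

\subsection{Major results}

For sets $V,W$ of nonzero vectors, let $\theta(V,W)\in[0,\pi]$ be the infimum of
the angles between a vector of $V$ and a vector of $W$. The \emph{covering
radius} of $\pm\cA_0$ is
\[
\gamma_0:=\sup\{\theta(\{\pm u\},\cA_0): 0\ne u\in\cS_0\}.
\]
For a nonzero test vector $v\in\cS_0$, consider the inequality
\begin{equation}\label{eq:angle}
\gamma_0<\theta(\{\pm v\},\cA_-).
\end{equation}
The sets of dual points $\cD(A_0,b)$, $\cD(A_0)$ and of residual points
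$\cR(A_0,b)$ are defined in Section~\ref{sec:background}.

\begin{theorem}[{\cite[Theorem 1.4]{RVY}}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] (Instance recovery) Let $0\ne b\in\cS_0$.
\begin{itemize}
\item If \eqref{eq:angle} holds for some $v\in\cD(A_0,b)$ \textup{(G-IDC)}, then
every BP solution is subspace-preserving.
\item If \eqref{eq:angle} holds for all $v\in\cR(A_0,b)$ \textup{(G-IRC)}, then
the OMP solution is subspace-preserving.
\end{itemize}
\item[(ii)] (Universal recovery) Suppose that \eqref{eq:angle} holds for all
$v\in\cD(A_0)$ \textup{(G-UDC)}, or for all nonzero $v\in\cS_0$ \textup{(G-USC)}.
Then, for each nonzero $b\in\cS_0$, every BP solution and the OMP solution are
subspace-preserving.
\end{enumerate}
\end{theorem}

\subsection{Paper outline}

Section~\ref{sec:background} gives the definitions and the one consequence of
\eqref{eq:angle} that we need. Sections~\ref{sec:instance}
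and~\ref{sec:universal} prove parts (i) and (ii), and
Section~\ref{sec:conclusions} concludes. The appendix recovers two further
results of \cite{RVY}. It plays no part in the proof of Theorem~\ref{thm:main}.

\section{Background Material}\label{sec:background}

\subsection{Geometry of the dictionary}

The largest correlations of $u\in\R^D$ with the two parts of the dictionary are
\[
f(u):=\|A_0^\top u\|_\infty
\qquad\text{and}\qquad
g(u):=\|A_-^\top u\|_\infty .
\]
Both are seminorms. Since $\cA_0$ spans $\cS_0$, the function $f$ is a norm on
$\cS_0$, so its unit ball
\[
\cK_0^o:=\{u\in\cS_0: f(u)\le1\}
\]
is compact and convex. This ball is the relative polar set of \cite{RVY}.

\begin{definition}[dual points]
For $0\ne b\in\cS_0$, let $\cD(A_0,b)$ be the set of maximizers of
$\ip{\cdot}{b}$ over $\cK_0^o$. Let $\cD(A_0)$ be the set of extreme points of
$\cK_0^o$, that is, of points that are not the midpoint of two distinct points
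of $\cK_0^o$.
\end{definition}

The set $\cD(A_0,b)$ is nonempty by compactness. Neither set contains $0$,
because $\cK_0^o$ is a neighborhood of $0$ in $\cS_0$.

\begin{definition}[safe vector]
A vector $v\in\cS_0$ is \emph{safe} if $g(v)<f(v)$.
\end{definition}

Thus $v$ is safe when all the atoms best correlated with it belong to $\cA_0$.
Angles enter the proof only through the next lemma.

\begin{lemma}\label{lem:safe}
A nonzero $v\in\cS_0$ that satisfies \eqref{eq:angle} is safe.
\end{lemma}

\begin{proof}
We have $\theta(\{\pm v\},\cA_0)\le\gamma_0<\theta(\{\pm v\},\cA_-)$. The cosines
of the first and last angles are $f(v)/\|v\|_2$ and $g(v)/\|v\|_2$, and the
cosine is strictly decreasing on $[0,\pi]$.
\end{proof}

\subsection{Overview of BP and OMP}

The set $\BP(A,b)$ consists of all minimizers of $\|c\|_1$ subject to $Ac=b$.

OMP builds a list of atoms, starting from the empty list. Its \emph{residual} is
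the component of $b$ orthogonal to the span of the list. While the residual $r$
is nonzero, OMP appends an atom $a_j$ that maximizes $|\ip{a_j}{r}|$, choosing
among tied atoms by a fixed rule such as least index. For $b\in\range A$ this
maximum is positive, so the new atom is independent of the earlier ones and the
process stops. The output $\OMP(A,b)$ is the expansion of $b$ in the listed
atoms.

\begin{definition}[residual points]
$\cR(A_0,b)$ is the set of nonzero residuals that occur when OMP is run on $b$
with the dictionary $A_0$. It is contained in $\cS_0$.
\end{definition}

\section{Instance Recovery Conditions}\label{sec:instance}

We show that BP succeeds when one dual point is safe, and that OMP succeeds when
all residual points are safe.

\subsection{Instance recovery by BP}

The first step produces a representation of small $\ell_1$ norm.

\begin{lemma}\label{lem:ls}
Let $B$ be a matrix, $y\in\range B$ and $t\ge0$. If
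$\ip{u}{y}\le t\|B^\top u\|_\infty$ for all $u\in\range B$, then $y=Bx$ for some
$x$ with $\|x\|_1\le t$.
\end{lemma}

\begin{proof}
Let $p$ be a point nearest to $y$ in the compact convex set
$C=\{Bx:\|x\|_1\le t\}$, and put $r=y-p\in\range B$. For $q\in C$, the function
$s\mapsto\|r-s(q-p)\|_2^2$ on $[0,1]$ is smallest at $s=0$. Differentiating there
gives $\ip{r}{p}\ge\ip{r}{q}$. Taking for $q$ the columns of $\pm tB$, we obtain
\[
\ip{r}{p}\ \ge\ t\|B^\top r\|_\infty\ \ge\ \ip{r}{y}.
\]
Hence $\|r\|_2^2=\ip{r}{y-p}\le0$, and $y=p\in C$.
\end{proof}

\begin{theorem}[one safe dual point]\label{thm:bp}
Let $0\ne b\in\cS_0$. If some $v\in\cD(A_0,b)$ is safe, then every
$c\in\BP(A,b)$ is subspace-preserving.
\end{theorem}

\begin{proof}
Put $t=\ip{v}{b}$. This is the maximum of $\ip{\cdot}{b}$ on the unit ball of
$f$, so $t\ge0$ and $\ip{u}{b}\le tf(u)$ for all $u\in\cS_0$. By
Lemma~\ref{lem:ls}, $b=A_0x$ with $\|x\|_1\le t$. Since $(x,0)$ is feasible for
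BP,
\[
\|c_0\|_1+\|c_-\|_1\ \le\ t\ =\ \ip{v}{A_0c_0+A_-c_-}
\ \le\ f(v)\|c_0\|_1+g(v)\|c_-\|_1 .
\]
As $g(v)<f(v)\le1$, this forces $c_-=0$.
\end{proof}

\subsection{Instance recovery by OMP}

\begin{theorem}[safe residual points]\label{thm:omp}
Let $0\ne b\in\cS_0$. If every point of $\cR(A_0,b)$ is safe, then $\OMP(A,b)$ is
subspace-preserving.
\end{theorem}

\begin{proof}
Run OMP on $b$ with $A$ and with $A_0$, and suppose that the two lists agree so
far. Then the residuals agree. If the common residual is zero, both runs stop.
Otherwise it lies in $\cR(A_0,b)$ and is safe, so both runs have the same
maximizing atoms and append the same one. By induction, the run with $A$ lists
only atoms of $\cA_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:safe}, the G-IDC gives the hypothesis of Theorem~\ref{thm:bp},
and the G-IRC gives that of Theorem~\ref{thm:omp}.
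\end{proof}

\section{Universal Recovery Conditions}\label{sec:universal}

It remains to pass from the extreme points of $\cK_0^o$ to the whole subspace.
This step involves neither algorithm.

\begin{theorem}[safe extreme points]\label{thm:univ}
If every point of $\cD(A_0)$ is safe, then every nonzero vector of $\cS_0$ is
safe.
\end{theorem}

\begin{proof}
The maximizers of $g$ over $\cK_0^o$ form a nonempty compact set. Let $w$ be one
of greatest Euclidean length. Suppose that $w\pm h\in\cK_0^o$ with $h\ne0$. Both
points are maximizers, since $2g(w)\le g(w+h)+g(w-h)$. One of them is longer than
$w$, since $\|w+h\|_2^2+\|w-h\|_2^2=2\|w\|_2^2+2\|h\|_2^2$. This contradiction
shows that $w\in\cD(A_0)$, so $g(w)<f(w)\le1$. For nonzero $u\in\cS_0$ we have
$u/f(u)\in\cK_0^o$, and therefore $g(u)\le g(w)f(u)<f(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Under either condition, Lemma~\ref{lem:safe} shows that every point of
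$\cD(A_0)$ is safe. By Theorem~\ref{thm:univ}, so is every nonzero vector of
$\cS_0$. For each nonzero $b\in\cS_0$, the nonempty set $\cD(A_0,b)$ and the set
$\cR(A_0,b)$ consist of such vectors. Theorems~\ref{thm:bp} and~\ref{thm:omp}
now apply.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

All four geometric conditions work for the same reason: they make their test
vectors safe. Beyond linear algebra, the proof needs only the derivative of a
quadratic and the fact that continuous functions attain their extrema on compact
sets. Under the universal conditions it also gives a uniform margin, namely
$g\le g(w)f$ on $\cS_0$ with $g(w)<1$. We have treated exact data only, and it
would be interesting to know whether this margin leads to equally short proofs
for noisy data.

\appendix
\section{Two Further Consequences of Lemma~\ref{lem:ls}}

\subsection{The inradius form of the conditions}

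In \cite{RVY}, inequality \eqref{eq:angle} is also written as
$r_0>g(v)/\|v\|_2$, where $r_0$ is the inradius of $\cK_0=\conv(\pm\cA_0)$ in
$\cS_0$. This form is covered as well. Since $\cK_0$ is convex and symmetric, we
may center inscribed balls at $0$. The ball of radius $s$ in $\cS_0$ lies in
$\cK_0$ if and only if $s\le f(u)$ for all unit vectors $u\in\cS_0$. Indeed,
$su\in\cK_0$ gives $s=\ip{u}{su}\le f(u)$, and the converse is
Lemma~\ref{lem:ls} with $B=A_0$ and $t=1$. Hence $r_0$ is the minimum of $f$ on
the unit sphere of $\cS_0$, which is $\cos\gamma_0$.

\subsection{The tight condition for BP}

The BP part of Theorem~\ref{thm:main} is deduced in \cite{RVY} from the ``if''
half of the following criterion. The ``only if'' half is a form of strict
complementarity \cite{GT,ZYC}. It is proved in \cite{RVY} by reformulating an
auxiliary linear program twice and dualizing it. Here it follows from
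Lemma~\ref{lem:ls} and the familiar device of averaging dual solutions.

\begin{theorem}[{\cite[Theorem 3.1]{RVY}}]
Let $0\ne b\in\cS_0$. Every element of $\BP(A,b)$ is subspace-preserving if and
only if some maximizer $v$ of $\ip{\cdot}{b}$ over $\{u\in\R^D:f(u)\le1\}$
satisfies $g(v)<1$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:bp} gives the ``if'' half, since it uses only the
maximality of $v$ and the bounds $f(v)\le1$, $g(v)<1$.

For the converse, let $t>0$ be the optimal value of BP, and consider the polytope
$P=\{u\in\range A:\|A^\top u\|_\infty\le1\}$. By H\"older's inequality,
$\ip{u}{b}\le t$ on $P$. Fix $a=\sigma a_j$ with $a_j\in\cA_-$ and $\sigma=\pm1$,
and let $0<\varepsilon<t$. Suppose that $b-\varepsilon a=Ax$ with
$\|x\|_1\le t-\varepsilon$. Then $c=x+\varepsilon\sigma e_j$ belongs to
$\BP(A,b)$, so $c_j=0$. But then $\|c\|_1=\|x\|_1-\varepsilon<t$, which is
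impossible.

By Lemma~\ref{lem:ls} with $B=A$, some $u\in P$ therefore satisfies
\[
\ip{u}{b-\varepsilon a}>t-\varepsilon ,
\]
and we may take $u$ to be a vertex of $P$. There are finitely many vertices, so
one vertex $u_a$ serves for a sequence $\varepsilon\to0$. The limit gives
$\ip{u_a}{b}=t$, and the displayed inequality then gives $\ip{u_a}{a}<1$.

The average $v$ of the $u_a$ over $a\in\pm\cA_-$ lies in $P$ and satisfies
$\ip{v}{b}=t$ and $g(v)<1$. Finally, $b$ has a representation by $A_0$ of
$\ell_1$ norm $t$, so $\ip{u}{b}\le t$ whenever $f(u)\le1$. Thus $v$ is a
maximizer.
\end{proof}

\end{document}
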